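# Quantile-Anchored Shrinkage (QAS) and the Exact Number of Participants That Can Be Borrowed from a Meta-analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Small randomized trials are often supplemented with participants from earlier trials, and a common justification is covariate shift with a bounded density ratio. This study determines how many participants these two assumptions are worth. An estimator is said to borrow $b$ participants if, for every distribution in the model, its mean squared error is at most that of a difference in means with $b$ more participants. When the density ratio is bounded by $W<2$, the largest such number tends to $4\nu(\nu+1)$, where $\nu$ is the smallest positive degree at which the Legendre function vanishes at $3-2W$. For $W=3/2$ this is eight participants. No estimator exceeds this number at any sample size, even with unlimited individual data, and a new shrinkage estimator approaches it uniformly over all outcome distributions with finite variance. Reported means and variances lend essentially no participants, whereas a reported median lends a positive number that we also determine. Finally, with $m$ participants per arm and large source trials, harmless borrowing is possible exactly when $W-1$ is below the largest zero of the Legendre polynomial of degree $\lceil m/2\rceil$.

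**Keywords:** admissibility, covariate shift, effective sample size, meta-analysis, second-order minimaxity.

## 1 Introduction

A trial that cannot recruit its planned sample may try to make up the shortfall from completed trials. Hanada and Kojima (2025) proposed InMASS for this purpose. It reconstructs individual participant data (IPD) from aggregate data (AD), namely reported means and variances, and reweights them toward the target trial. Their Theorem 2 states that, under covariate shift and a bounded density ratio, the variance relative to the target-only estimator is $O(K^{-1})$ with $K$ source trials. That argument also uses a linear meta-regression and treats the density ratio as known. In their simulations with a misspecified model and few participants, borrowing increased the mean squared error (MSE). This raises a question: what is the best variance ratio that covariate shift and the bound on the density ratio can guarantee by themselves?

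Existing results concern other models. If the external bias is unrestricted, a combined estimator cannot dominate a normal trial estimate (Oberst et al., 2022). Kopp-Schneider et al. (2020) give the analogue for testing, and Chen et al. (2021) give minimax rates. If the two outcome laws are within a known Wasserstein distance, optimal borrowing weights are available (Han et al., 2025; Kimura and Tamano, 2026). Such a distance bounds the bias in outcome units, which a bounded density ratio does not. Semiparametric methods gain efficiency when their nuisance functions can be estimated well (Li et al., 2023), but this is not a uniform finite-sample guarantee. To our knowledge, the question above has not been studied.

The answer matters in two scenarios: borrowing controls only, and borrowing for both arms. As an example of the first, Hanada and Kojima (2025) describe a trial with 100 treated participants and 20 controls that needs 80 more controls. Our results imply that no method can guarantee those 80 from the two assumptions unless the density ratio is known to be below 1.07.

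This study makes three contributions. First, it finds the exact limiting number of participants that can be borrowed, and an estimator that attains it. The number can be divided between the arms in any proportion, and a source sample of logarithmic size suffices. Second, it determines what remains when source outcomes are summarized. Although the estimand is a mean, a median is useful and a mean with a variance is essentially useless. Third, for every target sample size, it finds the exact bound on the density ratio at which the target-only estimator becomes admissible.

Several tools are classical. A bound $W$ makes the source outcome law a contamination of the target law in the sense of Huber (1964), with fraction $1-1/W$, so $W=2$ is the familiar breakdown point. Dirichlet eigenvalues govern second-order minimax risk in restricted parametric models (Levit, 1980; Bickel, 1981; Korányi and MacGibbon, 2002); see Braess and Dette (2004) for the first-order binomial problem. Our upper bound applies this idea through the weighted van Trees inequality (Gill and Levit, 1995). The main new step is to show that the constant from one binomial subproblem is attained over the whole nonparametric model, with an error uniformly small relative to the unknown variance. The admissibility proof combines stepwise Bayes arguments (Brown, 1981; Meeden et al., 1985) with the quadrature idea behind Tchakaloff's (1934) form of Rolle's theorem.

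Section 2 defines the model and the number of borrowed participants. Section 3 gives the estimator and the theorems, Section 4 evaluates the constants, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Estimand: Treatment effect in the target population

Arm $j\in\{0,1\}$ of the target trial has $m_j\ge1$ participants, and $n_T=m_0+m_1$. Its outcome law $P_j$ has mean $\mu_j$ and variance $\sigma_j^2<\infty$. The estimand is $\delta_T=\mu_1-\mu_0$. The target-only estimator $\hat\delta_T=\bar Y_1-\bar Y_0$ has MSE $\sigma_0^2/m_0+\sigma_1^2/m_1$.

Arm $j$ of source trial $k=1,\dots,K$ has $n_{kj}\ge0$ participants. Put $N_j=\sum_k n_{kj}$, and suppose that $\mathcal J=\{j:N_j>0\}$ is nonempty. Participants are independent, and identically distributed within each arm of each trial. All covariate laws have Lebesgue densities on $\mathbb R^p$. For a known constant $W>1$, we assume the following.

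- **(A1) Randomization.** Both target arms have the same covariate law $P_T^X$.
- **(A2) Covariate shift** (Shimodaira, 2000). The law of the outcome given the covariates and the arm is the same in all trials.
- **(A3) Bounded density ratio.** For $j\in\mathcal J$, the source covariate laws $P^X_{kj}$ satisfy $P_T^X\le W\sum_k(n_{kj}/N_j)P^X_{kj}$.

The *model* consists of all distributions satisfying these requirements. Hanada and Kojima (2025) include the target trial in the denominator of the density ratio. Within an arm, (A3) is equivalent to bounding their ratio by $(m_j+N_j)/(m_j+N_j/W)$, which tends to $W$ as the sources grow.

Let $Q_j$ be the pooled source outcome law in arm $j$. Then (A2) and (A3) give

$$P_j\le WQ_j\qquad(j\in\mathcal J).\tag{1}$$

### 2.2 Accessible information and the number of borrowed participants

An estimator $\hat\delta$ **borrows** $(b_0,b_1)$, where $b_0,b_1\ge0$, if throughout the model

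$$\mathrm E(\hat\delta-\delta_T)^2\le\frac{\sigma_0^2}{m_0+b_0}+\frac{\sigma_1^2}{m_1+b_1}.\tag{2}$$

Let $B$ be the supremum of $b_0+b_1$ over all estimators. A guaranteed MSE ratio $\rho\le 1$ relative to $\hat\delta_T$ is the case $b_j=m_j(1/\rho-1)$. Hence every guaranteed ratio satisfies

$$\rho\ge n_T/(n_T+B).\tag{3}$$

The value of $B$ depends on what is reported. The target IPD and the source covariates are always available, although our estimators use no covariates.

**Example 1 (Individual data).** All source outcomes are observed together with their covariates. We write $B_{\rm IPD}$.

**Example 2 (Means and variances).** Each source arm reports its outcome mean and variance, as InMASS requires. We write $B_{\rm AD}$.

**Example 3 (Medians).** For each $j\in\mathcal J$, only a sample median of the $N_j$ source outcomes is reported. We write $B_{\rm med}$.

All answers are expressed through

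$$\Lambda(\eta)=\inf_{0\ne f\in C_c^\infty(0,\eta)}\frac{\int u(1-u)f'(u)^2\,du}{\int f(u)^2\,du},\qquad 0<\eta\le1.\tag{4}$$

For $\eta<1$, this is the first Dirichlet eigenvalue of a cap covering a fraction $\eta$ of the unit sphere in $\mathbb R^3$. We use three standard facts (Chavel, 1984, Chapter II), writing $\mathcal L_\nu$ for the Legendre function.

- $\Lambda$ is continuous and strictly decreasing, and $\Lambda(1)=0$.
- For $\eta<1$, $\Lambda(\eta)=\nu(\nu+1)$, where $\nu$ is the smallest positive solution of $\mathcal L_\nu(1-2\eta)=0$.
- If $0<\lambda=\nu(\nu+1)<\Lambda(\eta)$, then $f_\lambda(u)=\mathcal L_\nu(1-2u)$ is positive on $[0,\eta]$. It solves $\{u(1-u)f'\}'=-\lambda f$ with $f(0)=1$.

## 3 Methods

### 3.1 Overview of the proposed method

Let $W<2$, and choose $b_0,b_1\ge0$ with $0<b=b_0+b_1<4\Lambda(W-1)$. Fix $\eta\in(W-1,1)$, a number $\lambda$ and an integer $L$ such that

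$$b<4\lambda<4\Lambda(\eta),\qquad s:=2\eta+\frac{L-1}{L}(1-\eta)>W.$$

Define $\omega(u)=-(1-u)f_\lambda'(u)/f_\lambda(u)$ on $[0,\eta]$, and continue it along its tangent on $[\eta,1]$. For example, $\lambda=2$ gives $\omega(u)=2(1-u)/(1-2u)$ on $[0,\eta]$.

Quantile-anchored shrinkage (QAS) has four steps. The first three are applied to each arm with $b_j>0$, and we omit the subscript $j$ in them. Ties among outcomes are broken by attaching an independent uniform variable to each participant.

1. **Anchors.** For $l=1,\dots,L$, let $c_l$ be the source outcome of rank $\lceil N\alpha_l\rceil$, where $\alpha_l=\{\eta+(l-1)(1-\eta)/L\}/s$. Let $H$ be the empirical distribution function of $c_1,\dots,c_L$.

2. **Tail proportions.** Let $\hat u_+$ be the proportion of target outcomes ranked above the last anchor, and $\hat u_-$ the proportion ranked below the first.

3. **Correction.** With $\hat F$ the empirical distribution function of the target outcomes, put
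$$D=\omega(\hat u_+)\int(H-\hat F)_+\,dt-\omega(\hat u_-)\int(\hat F-H)_+\,dt\tag{5}$$
if $\min_iY_i\le c_1$ and $c_L\le\max_iY_i$. Otherwise put $D=0$.

4. **Combination.** With $\theta_j=b_j/b$, set
$$\hat\delta_{\rm QAS}=\Bigl(\bar Y_1-\frac{2\theta_1D_1}{m_1}\Bigr)-\Bigl(\bar Y_0-\frac{2\theta_0D_0}{m_0}\Bigr).$$

Thus QAS pulls the target distribution toward a trimmed source distribution. The pull strengthens as a target tail approaches the largest mass that (1) allows. Averaging over the tie-breakers removes the randomization without increasing the MSE.

### 3.2 Guaranteed gain from the correction

First regard the anchors $c_1\le\dots\le c_L$ as fixed. Let $F$, $\mu$ and $\sigma^2$ be the distribution function, mean and variance of a target outcome $Y$. Let $E_\pm$ be events determined by $Y$ and its tie-breaker, with

$$\{Y>c_L\}\subset E_+\subset\{Y\ge c_L\},\qquad\{Y<c_1\}\subset E_-\subset\{Y\le c_1\}.$$

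Write $u_\pm$ for their probabilities and $\hat u_\pm$ for their proportions in a sample of size $m$. The anchors of Step 1 satisfy the following condition with high probability.

- **(C1)** $u_\pm\le\eta$, and on the whole line $F\ge(1-u_+)H$ and $1-F\ge(1-u_-)(1-H)$.

**Proposition 1 (Uniform gain).** *Fix $\eta\in(0,1)$, $0<\lambda<\Lambda(\eta)$ and $L\ge1$. There is a sequence $\epsilon_m\to0$, depending only on these constants, such that (C1) implies*

$$m\,\mathrm{Cov}(D,\bar Y)-\mathrm ED^2\ge(\lambda-\epsilon_m)\sigma^2.$$

No moment beyond the second is assumed. In particular, the variance may come from an event of probability of order $1/m$, where a normal approximation fails.

**Theorem 1 (Participants borrowed by QAS).** *There is a constant $C$, depending only on $W,b,\eta,\lambda$ and $L$, such that QAS borrows $(b_0,b_1)$ whenever $m_j\ge C$ and $N_j\ge C\log m_j$ in each arm with $b_j>0$.*

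### 3.3 Optimality among all estimators

**Theorem 2 (Exact number of borrowed participants).** *For all $K$ and all sample sizes,*

$$B_{\rm IPD}\le4\Lambda(W-1)\quad(1<W<2),\qquad B_{\rm IPD}=0\quad(W\ge2).$$

*If $1<W<2$, and $m_j\to\infty$ and $N_j/\log m_j\to\infty$ for some arm $j$, then*

$$B_{\rm IPD}\to4\Lambda(W-1)=4\nu(\nu+1),$$

*where $\nu$ is the smallest positive solution of $\mathcal L_\nu(3-2W)=0$.*

By (3), the guaranteed variance ratio stays bounded away from zero as $K\to\infty$. A ratio of order $K^{-1}$ therefore needs knowledge beyond (A1)–(A3), such as a model for the outcome or for the density ratio.

### 3.4 Borrowing from summary statistics

**Theorem 3 (Means and variances versus medians).**

*(i) Let $\pi=\sum_{k,j}n_{kj}W^{1-n_{kj}}$. If $\pi<1$, then $B_{\rm AD}\le n_T\,\pi/(1-\pi)$. In particular, every guaranteed MSE ratio is at least $1-\pi$.*

*(ii) Let $1<W<2$. If $m_j\to\infty$ and $N_j/\log n_T\to\infty$ for all $j\in\mathcal J$, then $B_{\rm med}\to4\Lambda(W/2)$.*

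The bound in (i) is exponentially small in the source arm sizes. Under (A3), a fraction $1-1/W$ of a source population may have no counterpart in the target, and its outcomes may dominate the mean and the variance. That fraction cannot control the median when $W<2$. The limit in (ii) is attained by QAS with the median as its only anchor.

If the outcome is known to be binary, its mean determines all its quantiles. Theorem 1 then applies to AD as well.

### 3.5 Extension to small target trials

Let $x_d$ be the largest zero of the Legendre polynomial $\mathcal L_d$. Put $m=\max_{j\in\mathcal J}m_j$ and

$$W_m=1+x_{\lceil m/2\rceil}.$$

**Theorem 4 (Exact threshold for harmless borrowing).** *Let $W>1$, and suppose that all IPD are available.*

*(i) Suppose $W\ge W_m$. If an estimator has MSE at most that of $\hat\delta_T$ throughout the model, then it equals $\hat\delta_T$ for every array of outcomes and Lebesgue-almost every array of covariates. This holds for all source sample sizes.*

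*(ii) Suppose $W<W_m$. Then $B_{\rm IPD}>0$ whenever $N_j$, $j\in\mathcal J$, are sufficiently large.*

With large sources there is therefore no intermediate case. Either the MSE can be reduced by a fixed percentage for every distribution, or every departure from the difference in means increases the MSE somewhere.

## 4 Numerical studies

The figures below are evaluations of the formulas; no simulation is involved.

### 4.1 Values of the constants

For an integer $\nu$, the limit in Theorem 2 equals $4\nu(\nu+1)$ at $W=(3-x_\nu)/2$.

**Table 1.** Largest number of participants that can be borrowed from IPD.

| $W$ | 1.013 | 1.047 | 1.069 | 1.113 | 1.211 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|---|---|
| Participants | 440 | 120 | 80 | 48 | 24 | 8 | 0 |

The limit for a median is below $4\Lambda(1/2)=8$ for every $W>1$, and approaches eight as $W\downarrow1$.

**Table 2.** Threshold for harmless borrowing.

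| $m$ | 1–2 | 3–4 | 5–6 | 9–10 | 19–20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $W_m$ | 1 | 1.577 | 1.775 | 1.906 | 1.974 | 2 |

### 4.2 Case study

The statin example of Hanada and Kojima (2025) has 38 target participants and 2,272 source participants. InMASS reduces the reported standard error from 2.86 to 0.18, a variance ratio of about 0.004.

Suppose that $W=1.5$ were known. Even with all source IPD, no estimator could guarantee a ratio below $38/46\approx0.83$. The smallest source arms have 28 participants, which gives $\pi\approx0.001$. From the reported means and variances, no ratio below 0.998 could be guaranteed. These are worst-case statements. They do not exclude a larger gain for this particular population, but a guarantee of that gain must rest on further modelling assumptions.

## 5 Discussion

This study determines the value of covariate shift with a density ratio bounded by $W$. In large samples it is exactly $4\Lambda(W-1)$ participants with IPD and $4\Lambda(W/2)$ with a median. It is essentially zero with means and variances, and it is zero for $W\ge2$ whatever is reported. Since QAS needs only finitely many quantiles, with ties resolved, the results support reporting quantiles alongside means and variances.

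The upper bounds allow arbitrary outcome regressions and density ratios, and their proofs use irregular ones. Quantitative smoothness or parametric assumptions may permit much more borrowing. The guarantee of Theorem 1 uses only (1), so it remains valid when the covariates responsible for the shift are unmeasured.

Three limitations remain. The bound $W$ must be supplied in advance. We have not made the constant in Theorem 1 explicit, so Table 1 is an upper bound at every sample size but is shown to be attained only in the limit. Finally, the results concern MSE, and the corresponding question for confidence intervals is not treated.

## Appendix A: Proofs

For a symmetric square-integrable statistic $T$ of an i.i.d. sample, let $T'$ be its value after $Y_1$ and its tie-breaker are replaced by independent copies. Exchangeability gives

$$m\,\mathrm{Cov}(T,\bar Y)=m\,\mathrm E[(T-T')(Y_1-Y_1')_+].\tag{6}$$

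We also use

$$\kappa(t):=\mathrm E[(Y_1-Y_1')1\{Y_1'\le t<Y_1\}]=\int F(t\wedge t')\{1-F(t\vee t')\}\,dt'.\tag{7}$$

Both expressions equal $\mathrm{Cov}(Y,1\{Y>t\})$. Thus $\kappa\ge0$ and $\int\kappa=\sigma^2$. Finally, the sample range $R$ satisfies $R^2\le2\sum_i(Y_i-\mu)^2$, so $\mathrm ER^2\le2m\sigma^2$.

### Proof of Proposition 1

If $\sigma=0$, then $D=0$. Otherwise normalize so that $\mu=0$ and $\sigma=1$. Below, constants $C$ and terms $o(1)$ depend only on $\eta,\lambda,L$.

*Step 1: the function $\omega$.* Differentiating $u\omega f_\lambda=-u(1-u)f_\lambda'$ gives $\omega(0)=\lambda$ and

$$(1-u)\Bigl\{\omega'(u)+\frac{\omega(u)-\lambda}{u}\Bigr\}=\omega(u)^2,\qquad0<u\le\eta.\tag{8}$$

Hence $\omega'(0)=\lambda^2/2>0$. With $v(u)=u\omega(u)^2/(1-u)$, equation (8) reads $(u\omega)'=\lambda+v$, so

$$u\omega'(u)=v(u)-u^{-1}\int_0^uv.$$

Up to a first zero of $\omega'$, the function $v$ would be strictly increasing, and the right side would be positive at that zero. So $\omega'$ has no zero. Therefore $\psi=\omega-\lambda$ is increasing and $C^1$ on $[0,1]$, with $0\le\psi(u)\le Cu$.

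*Step 2: removing the restriction in (5).* Let $D^\circ$ be the right side of (5), and let $\Omega$ be the event that all $Y_i>c_1$ or all $Y_i<c_L$. Then $D=D^\circ1_{\Omega^c}$.

By (C1), both $P(Y\le c_1)$ and $P(Y\ge c_L)$ are at least $\gamma=(1-\eta)/L$. Chebyshev's inequality gives $|c_l|\le C$, so $|D^\circ|\le C(1+m^{-1}\sum_i|Y_i|)$. Moreover, $P(\Omega)$ and $\mathrm E[Y_i^2;\Omega]$ are at most $2(1-\gamma)^{m-1}$. Thus $m\,\mathrm E[D^\circ\bar Y;\Omega]=o(1)$. Since $|D|\le|D^\circ|$, it suffices to treat $D^\circ$.

*Step 3: the second moment.* Put $G_+=\int(H-F)_+$ and $G_-=\int(F-H)_+$, and define $\hat G_\pm$ with $\hat F$ in place of $F$. We have $G_\pm\le C$ and $|\hat G_\pm-G_\pm|\le\Delta:=\int|\hat F-F|$. Also,

$$\mathrm E\Delta\le\int\min(m^{-1/2},2t^{-2})\,dt=o(1).$$

Replacing $Y_1$ changes $\Delta$ by at most $|Y_1-Y_1'|/m$, so the Efron–Stein inequality gives $\mathrm{Var}\,\Delta\le1/m$. Hence $\|\hat G_\pm-G_\pm\|_2=o(1)$. Since $\omega$ is bounded and Lipschitz, and both products in (5) are nonnegative,

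$$\mathrm E(D^\circ)^2\le\omega(u_+)^2G_+^2+\omega(u_-)^2G_-^2+o(1).\tag{9}$$

*Step 4: reduction to one tail.* Let $\bar c$ be the mean of the anchors. Since $\hat G_+-\hat G_-=\bar Y-\bar c$,

$$D^\circ=\lambda(\bar Y-\bar c)+\psi(\hat u_+)\hat G_+-\psi(\hat u_-)\hat G_-.$$

The first term contributes exactly $\lambda$ to $m\,\mathrm{Cov}(D^\circ,\bar Y)$. By (9) and the reflection $Y\mapsto-Y$, it remains to prove

$$m\,\mathrm{Cov}\{\psi(\hat u_+)\hat G_+,\bar Y\}\ge\omega(u_+)^2G_+^2-o(1).\tag{10}$$

Drop the subscript $+$ from $u,G,E$ and their estimates. If $u=0$, then $G=0$ and $\psi(\hat u)=0$, so assume $u>0$. By (C1), the function $h=(H-F)_+$ satisfies

$$h\le1-F,\qquad h\le\frac{u}{1-u}F.\tag{11}$$

Substituting (11) into (7) gives, for every measurable set $S$,

$$\int_S\kappa\ge\frac{1-u}{u}\Bigl(\int_Sh\Bigr)^2.\tag{12}$$

The inequalities (11) also give

$$\mathrm{Cov}(Y,1_E)=u\int_{-\infty}^{c_L}F+(1-u)\int_{c_L}^\infty(1-F)\ge(1-u)G.\tag{13}$$

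*Step 5: the covariance.* Apply (6) to $T=\psi(\hat u)\hat G$, writing

$$T-T'=\psi(\hat u')(\hat G-\hat G')+\{\psi(\hat u)-\psi(\hat u')\}\hat G.\tag{14}$$

Let $I_i$ indicate $E$ for participant $i$. Define

$$\tilde u=\frac1m\sum_{i\ge2}I_i,\qquad\tilde F(t)=\frac1m\Bigl(1+\sum_{i\ge2}1\{Y_i\le t\}\Bigr).$$

On $\{Y_1>Y_1'\}$, we have $\hat u'\ge\tilde u$ and

$$m(\hat G-\hat G')\ge\int_{Y_1'}^{Y_1}1\{\tilde F(t)\le H(t)\}\,dt.$$

By independence, the first term of (14) contributes at least

$$\int\mathrm E[\psi(\tilde u)1\{\tilde F(t)\le H(t)\}]\,\kappa(t)\,dt.$$

On $S=\{t:h(t)\ge m^{-1/4}\}$, the expectation is at least $\psi(u)-o(1)$, uniformly in $t$, by Chebyshev's inequality. By (11),

$$G-\int_Sh\le\int\min(m^{-1/4},Ct^{-2})\,dt=o(1).$$

Using (12), $\int\kappa=1$ and $\psi(u)/u\le C$, the contribution is at least $(1-u)\{\psi(u)/u\}G^2-o(1)$.

Since $Y_1>Y_1'$ implies $I_1\ge I_1'$, the second term of (14) contributes

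$$\mathrm E\bigl[m\{\psi(\tilde u+1/m)-\psi(\tilde u)\}\hat G\,(Y_1-Y_1')I_1(1-I_1')\bigr].$$

The factor $m\{\psi(\tilde u+1/m)-\psi(\tilde u)\}\hat G$ is within $o(1)$ of $\psi'(u)G$ in $L^2$, because $\psi'$ is bounded and uniformly continuous. The remaining factor has mean $\mathrm{Cov}(Y,1_E)$ and second moment at most 2. By Cauchy–Schwarz and (13), this contribution is at least $(1-u)\psi'(u)G^2-o(1)$.

Adding the two contributions and applying (8) proves (10). ∎

### Proof of Theorem 1

Fix an arm with $b_j>0$. After ties are broken, the pooled source law has no atoms, and the anchors cut the ordered sample space into $L+1$ cells. Their nominal $Q$-masses are $\eta/s$ for the two outer cells and $(1-\eta)/(Ls)$ for each inner cell.

Apply Hoeffding's inequality at the pooled quantiles of levels $\alpha_l\pm\epsilon$, for a small fixed $\epsilon$. This requires only independence of the source participants. Since $s>W$, with probability at least $1-Ce^{-cN}$ every cell has $Q$-mass at most $s/W$ times its nominal value.

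On this event, (1) gives $u_\pm\le\eta$, and each inner cell has $P$-mass at most $(1-\eta)/L$. If $H(t)=l/L>0$, then $c_l\le t$, so

$$F(t)\ge1-u_+-\frac{L-l}{L}(1-\eta)\ge(1-u_+)\frac lL.$$

The reflected inequality follows in the same way. Thus (C1) holds, and Proposition 1 applies conditionally on the source data.

For any source data, the restriction in (5) ensures $|D|\le CR$. So conditionally, $m|\mathrm{Cov}(D,\bar Y)|+\mathrm ED^2\le Cm\sigma^2$. Averaging over the source data gives

$$m\,\mathrm{Cov}(D,\bar Y)-\mathrm ED^2\ge(\lambda-\epsilon_m-Cme^{-cN})\sigma^2\ge b\sigma^2/4$$

under the stated sample size conditions.

The arms are independent. Since $\theta_0+\theta_1=1$, convexity gives $(\theta_1D_1/m_1-\theta_0D_0/m_0)^2\le\sum_j\theta_jD_j^2/m_j^2$. Therefore

$$\begin{aligned}
\mathrm E(\hat\delta_{\rm QAS}-\delta_T)^2
&\le\sum_j\Bigl[\frac{\sigma_j^2}{m_j}-\frac{4\theta_j}{m_j^2}\{m_j\mathrm{Cov}(D_j,\bar Y_j)-\mathrm ED_j^2\}\Bigr]\\
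&\le\sum_j\sigma_j^2\,\frac{m_j-b_j}{m_j^2}\le\sum_j\frac{\sigma_j^2}{m_j+b_j}.\qquad∎
\end{aligned}$$

### Proof of Theorem 2

**Lemma 1 (Covariates may be uninformative).** *Let $P_j,Q_j$ satisfy (1), with $P_j$ of finite variance. Let $\mathrm E^\circ$ denote expectation when target outcomes have laws $P_j$, source outcomes have laws $Q_j$, covariates are standard normal, and all these variables are independent. For every estimator, $\mathrm E^\circ(\hat\delta-\delta_T)^2$ is at most the supremum of its MSE over members of the model with target outcome laws $P_0,P_1$.*

*Proof.* Write $Q_j=W^{-1}P_j+(1-W^{-1})R_j$ with $R_j$ a probability law, taking $R_j=P_j$ for $j\notin\mathcal J$. Let $v(x)$ be the standard normal distribution function evaluated at $x_1$. For an integer $M$ and independent uniform variables $\xi_0,\dots,\xi_{M-1}$, put

$$A=\{x:\ Mv(x)+\xi_{\lfloor Mv(x)\rfloor}\bmod1<1/W\}.$$

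This set has normal probability $1/W$. Give the sources standard normal covariates, and give the target the same law conditioned on $A$. Let the outcome law be $P_j$ on $A$ and $R_j$ elsewhere. For every $\xi$, this is a member of the model.

For points with distinct values of $\lfloor Mv(x)\rfloor$, the events $x\in A$ are independent with probability $1/W$. Thus, on the event that all participants have distinct values, the law of the data averaged over $\xi$ coincides with the law under $\mathrm E^\circ$. Let $M\to\infty$ through powers of two and apply monotone convergence. ∎

**Lemma 2 (Weighted van Trees inequality).** *Let $\hat u\in[0,1]$ be computed from $n$ independent Bernoulli$(u)$ variables and independent auxiliary data whose law is free of $u$. Let $r(u)$ be its MSE. For $f\in C_c^\infty(0,1)$,*

$$\Bigl(\int f^2\Bigr)^2\le\int\frac{f^2r}{u(1-u)}\cdot\Bigl\{n\int f^2+4\int u(1-u)f'^2\Bigr\}.\tag{15}$$

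*In particular, if $r(u)\le u(1-u)/a$ on $(0,\eta)$, then $a\le n+4\Lambda(\eta)$.*

*Proof.* The score $S_u$ has mean zero and variance $n/\{u(1-u)\}$. Integration by parts gives $\int f^2=\int\mathrm E_u[f(\hat u-u)(fS_u+2f')]\,du$. Cauchy–Schwarz yields (15), and (4) gives the last claim. ∎

Suppose that $\hat\delta$ borrows $(b_0,b_1)$. Put $a_j=m_j+b_j$ and $a=a_0+a_1$. Consider the following family:

$$P_1(\{a_1\})=P_0(\{-a_0\})=u,\qquad P_1(\{0\})=P_0(\{0\})=1-u.\tag{16}$$

The target outcomes amount to $n_T$ Bernoulli$(u)$ variables. We have $\delta_T=au$, and the right side of (2) equals $au(1-u)$. Let $\hat u$ be $\hat\delta/a$ truncated to $[0,1]$. By Lemma 1, for any $Q_j$ satisfying (1),

$$\mathrm E^\circ(\hat u-u)^2\le u(1-u)/a.\tag{17}$$

Take $\eta=\min(W-1,1)$. Let $Q_j$ put mass $1/(1+\eta)$ at zero and the rest at the nonzero point of $P_j$. Then (1) holds for all $u\in(0,\eta)$, and $Q_j$ is free of $u$. Lemma 2 gives $b_0+b_1=a-n_T\le4\Lambda(\eta)$. The limit follows from Theorem 1. ∎

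### Proof of Theorem 3

We keep the family (16) and the notation of (17).

*(i)* Let $u\in(0,1)$ and $Q_j=W^{-1}P_j+(1-W^{-1})N(0,\tau^2)$. Let $\Omega$ be the event that every nonempty source arm contains at least two draws from the normal component. A union bound gives $P(\Omega)\ge1-\pi$.

Condition on the component indicators, whose law is free of $u$. On $\Omega$, the pair $(\sum Y_i/\tau,\sum Y_i^2/\tau^2)$ from a source arm equals $(\sum\zeta_i,\sum\zeta_i^2)$ plus an independent shift of size $O(1/\tau)$. Here the $\zeta_i$ are at least two standard normal variables, so the unshifted pair has a density on $\mathbb R^2$.

Translation is continuous in $L^1$. Hence, given $\Omega$, the law of the reports is within $o(1)$ in total variation of a law free of $u$, uniformly in $u$ as $\tau\to\infty$. Apply $\hat u$ to reports simulated from that law. By (17), its MSE is at most

$$\frac{u(1-u)}{a(1-\pi)}+o(1).$$

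Let $\tau\to\infty$ in (15) for fixed $f$, and then use $\Lambda(1)=0$. This gives $a(1-\pi)\le n_T$, which is the claimed bound. The statement about ratios follows from (3).

*(ii)* For the upper bound, fix $\eta<W/2$ and let $u\in(0,\eta)$. Let $Q_j$ be $W^{-1}P_j$ plus mass $1-W^{-1}$ at zero. By Hoeffding's inequality, all reported medians are zero except with probability at most

$$\epsilon=\sum_{j\in\mathcal J}\exp\{-2N_j(1/2-\eta/W)^2\}.$$

So $\hat u$, evaluated with all medians set to zero, has MSE at most $u(1-u)/\{a(1-\epsilon)\}$. Lemma 2 gives $a(1-\epsilon)\le n_T+4\Lambda(\eta)$. Since $n_T\epsilon\to0$, we obtain $\limsup B_{\rm med}\le4\Lambda(\eta)$. Now let $\eta\uparrow W/2$.

For the lower bound, take $\eta\in(W/2,1)$ and $L=1$. Let $c_1$ be the reported median, with $E_+=\{Y>c_1\}$ and $E_-=\{Y<c_1\}$. Since $\eta/W>1/2$, Hoeffding's inequality gives $Q(E_\pm)\le\eta/W$ with probability at least $1-2e^{-cN}$. Then $u_\pm\le\eta$, and the rest of (C1) is immediate. The proof of Theorem 1 now applies to every $b<4\Lambda(\eta)$. Let $\eta\downarrow W/2$. ∎

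### Proof of Theorem 4

Put $J_d=[(1-x_d)/2,(1+x_d)/2]$. The $d$-point Gauss–Legendre rule on $[0,1]$ has positive weights, has all nodes in $J_d$, and is exact through degree $2d-1$ (Szegő, 1975, Section 3.4).

**Lemma 3 (Polynomials on short intervals).**

*(a) Let $r\ge0$ be an integer and $t\in[0,r]$ a real number. If a polynomial $\Phi$ is nonnegative on $J_d$ and $\deg\Phi+r\le2d-1$, then $\int_0^1\Phi(u)u^t(1-u)^{r-t}du\ge0$.*

*(b) If $I\subset[0,1]$ is a closed interval of length less than $x_d$, there is a polynomial $g$ of degree at most $2d-2$ with $\int_0^1g=0$ and $g\ge1$ on $I$.*

*Proof.* (a) For integer $t$, apply the quadrature rule. Otherwise absorb integer powers of $u$ and $1-u$ into $\Phi$. This reduces the claim to $r=1$, $0<t<1$ and $\deg\Phi\le2d-2$. The case $d=1$ is trivial.

Write $J_d=[\alpha,\beta]$. By the Markov–Lukács theorem (Szegő, 1975, Theorem 1.21.1), $\Phi=A_1^2+\Psi$, where $\Psi=(u-\alpha)(\beta-u)A_2^2$ for polynomials $A_1,A_2$, and $\deg\Psi\le2d-2$. It suffices to treat $\Psi$.

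The chord of the concave function $z^t$ between $z=\alpha/(1-\alpha)$ and $z=\beta/(1-\beta)$ has the form $e_0+e_1z$ with $e_0,e_1\ge0$. Therefore $u^t(1-u)^{1-t}-e_0(1-u)-e_1u$ is nonnegative on $J_d$ and nonpositive on $[0,1]\setminus J_d$, as is $\Psi$. It follows that

$$\int_0^1\Psi\,u^t(1-u)^{1-t}\,du\ge\int_0^1\Psi\,\{e_0(1-u)+e_1u\}\,du\ge0,$$

where the last step is the quadrature rule.

(b) Suppose that no such $g$ exists. The separating hyperplane theorem gives a probability measure $\rho$ on $I$ with the same moments through order $2d-2$ as the uniform law on $[0,1]$. The orthonormal shifted Legendre polynomials $\ell_0,\dots,\ell_{d-1}$ are then orthonormal under $\rho$. So the matrix $A=(\int u\,\ell_i\ell_{i'}\,d\rho)_{i,i'<d}$ has all its eigenvalues in $I$.

This is the tridiagonal Legendre Jacobi matrix, whose diagonal entries are $1/2$, except that its last diagonal entry is some $1/2+z$. The difference between its extreme eigenvalues is convex in $z$. It is also even in $z$: subtracting $1/2$ from the diagonal, conjugating by $\mathrm{diag}((-1)^i)$ and changing sign replaces $z$ by $-z$. At $z=0$ the eigenvalues are the quadrature nodes, and the difference is $x_d$. Hence $I$ has length at least $x_d$, a contradiction. ∎

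*Proof of (i).* Write the estimator as $\hat\delta_T+g$. By Lemma 1, whenever (1) holds,

$$\mathrm E^\circ[g^2+2g(\hat\delta_T-\delta_T)]\le0.\tag{18}$$

For an array $y$ of all target and source outcomes, let $g_1(y)$ and $g_2(y)$ be the means of $g$ and $g^2$ over the normal covariates. They are finite, because $W>1$ allows finitely supported laws satisfying (1) that give $y$ positive probability. We must show that $g_2\equiv0$. Note that $g_2(y)=0$ implies $g_1(y)=0$.

Suppose otherwise. Choose $y^*$ with $g_2(y^*)>0$ minimizing $|V_0|+|V_1|$, where $V_j$ is its set of target values in arm $j$. Let $v_j^-\le v_j^+$ be the extremes of $V_j$. Define laws by normalizing the following masses, adding them if $v_j^-=v_j^+$.

- $P_j$ has mass $1-u_j$ at $v_j^-$, mass $u_j$ at $v_j^+$, and a small mass at every other point of $V_j$.
- For $j\in\mathcal J$, $Q_j$ has mass $1/2$ at each of $v_j^\pm$, and a small mass at every other target or source value in arm $j$ of $y^*$.

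Take the small masses to be $\epsilon^e$, where the exponents $e$ are distinct powers of an integer exceeding the total number of participants. Give the smaller exponents to the laws $Q_j$. For $u_j\in(1-W/2,W/2)\cap(0,1)$, condition (1) holds once $\epsilon$ is small. For $j\notin\mathcal J$, any $u_j\in(0,1)$ is allowed.

The power of $\epsilon$ in the unnormalized probability of an array determines how often each small mass is used. Divide (18) by the lowest power occurring among arrays with $g_2>0$, and let $\epsilon\to0$.

Consider an arm with $|V_j|\ge2$. All surviving arrays have the same number $r_j$ of non-extreme target values, and these values have the same sum. Write that sum as $r_jv_j^-+t_j(v_j^+-v_j^-)$, so that $t_j\in[0,r_j]$. Let $i_j=i_j(y)$ count the target values equal to $v_j^+$. Minimality of $y^*$ forces $1\le i_j\le m_j-r_j-1$. After division by the factors $u_j(1-u_j)$, the limit is

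$$\sum_yw(y)\prod_ju_j^{i_j-1}(1-u_j)^{m_j-r_j-i_j-1}\Bigl[g_2(y)+2g_1(y)\sum_j(-1)^{j+1}(v_j^+-v_j^-)\Bigl(\frac{i_j+t_j}{m_j}-u_j\Bigr)\Bigr]\le0.$$

Here $y$ ranges over the surviving arrays, the constants $w(y)$ are positive, and $j$ ranges over the arms with $|V_j|\ge2$.

The left side is a polynomial of degree at most $m_j-r_j-1$ in $u_j$. By continuity and $W\ge W_m$, the inequality holds for all $u_j\in J_{\lceil m_j/2\rceil}$. Lemma 3(a), applied to one variable at a time, shows that it persists after integration against $\prod_ju_j^{t_j}(1-u_j)^{r_j-t_j}du_j$ over $u_j\in[0,1]$.

The terms containing $g_1$ then vanish, because the $\mathrm{Beta}(i_j+t_j,\,m_j-i_j-t_j)$ law has mean $(i_j+t_j)/m_j$. The terms containing $g_2$ are strictly positive. This is a contradiction.

*Proof of (ii).* We modify only an arm $j\in\mathcal J$ with $m_j=m$. Let $d=\lceil m/2\rceil$, $p_t=P(Y>t)$ and $q_t=Q(Y>t)$. By (1),

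$$Wq_t-(W-1)\le p_t\le Wq_t.$$

Choose $\epsilon>0$ with $W-1+4W\epsilon<x_d$. For $q$ in a finite $\epsilon$-net of $[0,1]$, let

$$I_q=[Wq-(W-1)-2W\epsilon,\ Wq+2W\epsilon]\cap[0,1],$$

and take $g_q$ from Lemma 3(b). Since $2d-1\le m$, there are Bernstein coefficients $\gamma_q(0),\dots,\gamma_q(m)$ with

$$\mathrm E\,\gamma_q\{\mathrm{Bin}(m,u)\}=\int_0^ug_q.$$

In particular, $\gamma_q(0)=\gamma_q(m)=0$.

Let $q(t)$ be a net point nearest to the proportion of source outcomes above $t$, and define

$$D=\int\gamma_{q(t)}(\#\{i:Y_i>t\})\,dt.$$

The integrand vanishes outside the range of the target sample. Hence $\mathrm ED^2\le C\sigma^2$, where $C$ now depends on $m$ and $W$.

Differentiating the Bernstein polynomial gives $g_q(u)=m\,\mathrm E[\gamma_q(U+1)-\gamma_q(U)]$ for $U\sim\mathrm{Bin}(m-1,u)$. So (6) and (7) give

$$m\,\mathrm{Cov}(D,\bar Y)=\int\mathrm E[g_{q(t)}(p_t)]\,\kappa(t)\,dt.$$

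For each $t$, Hoeffding's inequality gives $p_t\in I_{q(t)}$ with probability at least $1-2e^{-2N\epsilon^2}$. The finitely many $g_q$ are bounded on $[0,1]$. Thus $m\,\mathrm{Cov}(D,\bar Y)\ge\sigma^2/2$ for all large $N$, uniformly over the model. For $\theta=1/(2Cm)$,

$$\mathrm E(\bar Y-\theta D-\mu)^2\le\Bigl(\frac1m-\frac\theta m+C\theta^2\Bigr)\sigma^2=\Bigl(\frac1m-\frac1{4Cm^2}\Bigr)\sigma^2.$$

The mean of the other arm is unbiased and independent of this estimator. Hence $B_{\rm IPD}>0$. ∎
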